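\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{lemmaA}{Lemma A}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\PP}{\mathcal P}
\newcommand{\DD}{\mathcal D}
\newcommand{\EE}{\mathcal E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The invariant Monge-Kantorovich problem]{On the invariant Monge-Kantorovich problem beyond compact groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a compact group, Haar averaging of the cost is a projection along the space of invariance constraints, and it turns the invariant Monge-Kantorovich problem into a classical one. We ask which other groups admit such an operator. For countable groups the answer is Kazhdan's property (T). It holds if and only if the closed span of coboundaries is complemented in $C(X)$ for every action on a compact metrizable space. It also holds if and only if, for all ergodic marginals, a linear change of the cost removes the constraint up to an arbitrarily small error. For a single action both questions are decided by the simplex of invariant measures or plans. A zero error is always attainable only for finite groups, while for continuous invariant costs the constraint is harmless for every group.
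\end{abstract}

\maketitle

\section*{Introduction}

Let a group $G$ act on Polish spaces $X_1,\dots,X_n$ and diagonally on their product $X$. In the invariant Monge-Kantorovich problem one minimizes $\int c\,d\pi$ over the set $\Pi_W(\mu)$ of invariant plans with given marginals. Zaev \cite{Zaev} studies it as a transport problem with the linear constraint $\pi|_W=0$, where
$$
W=\operatorname{span}\{h\circ g-h:\ g\in G,\ h\in C_b(X)\}.
$$
For compact $G$ he obtains three conclusions from the Haar average $\bar c=\int_G c\circ g\,dg$. First, $c\mapsto\bar c$ is a bounded projection whose kernel is the closed space of constraints; for compact $X$ this space is $\overline W$. Second, the constraint can be traded for a change of the cost:
\begin{equation}\label{formula}
\min_{\pi\in\Pi_W(\mu)}\int c\,d\pi=\min_{\pi\in\Pi(\mu)}\int\bar c\,d\pi .
\end{equation}
Third, for an invariant cost the constraint does not change the optimal value.

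For one fixed cost, the duality theorem of \cite{Zaev} gives $\bar c\in c+W$ satisfying \eqref{formula} up to any prescribed error, whatever the group. What compactness adds is one linear rule that serves all costs. We ask when such a rule exists.

One might expect amenability to be the relevant property. For amenable groups the invariant value is a limit of classical values for averaged costs \cite{RS}, and the third conclusion remains true \cite[Corollary 31]{Orbanz}; see also \cite{Moameni}. The answer turns out to be different. For a countable group, \emph{the projection exists for all actions on compact metrizable spaces exactly when $G$ has Kazhdan's property} (T). The same property is equivalent to the existence, for all ergodic marginals and every $\eps>0$, of a linear map $c\mapsto\bar c$ which preserves the cost of each invariant plan and satisfies \eqref{formula} with error at most $\eps\|c\|_L$. Thus the projection exists for every such action of $SL_3(\Z)$, and does not exist for the shift on $\{0,1\}^{\Z}$. We have not found either question in the literature.

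The definitions are given in \textbf{section 1}. In \textbf{section 2} we prove a lifting theorem for positive operators, which takes the place of the Haar measure.

In \textbf{section 3} we show that the existence of a projection in $C(X)$, and the infimum of its norm, depend only on the simplex of invariant measures. There is no projection if this simplex is nontrivial and the ergodic measures are dense. This negative statement is close to the result of Benyamini and Lindenstrauss \cite{BL} on preduals of $L^1$ that are not complemented in spaces of continuous functions. We prove it directly, using the idea of Amir \cite{Amir} and Ditor \cite{Ditor} that the norm of a projection must grow at certain limit points.

In \textbf{section 4} we prove that, for given ergodic marginals, \eqref{formula} can be achieved with arbitrarily small error if and only if the ergodic plans form a closed set. In \textbf{section 5} these results are combined with the theorem of Glasner and Weiss \cite{GW} on invariant measures of groups with and without property (T).

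In \textbf{section 6} we show that the exact formula \eqref{formula} is available for all ergodic marginals only if the countable group is finite, while Zaev's third conclusion holds for every group. Non-ergodic marginals are considered only in that section; for them we leave the approximate formula open.

\section{Formulation of the problem}

Let $G$ be a group of homeomorphisms of a Polish space $X$, or any group acting through such homeomorphisms. The set $\PP(X)$ of Borel probability measures carries the weak topology, and $\|\sigma\|$ is the total variation of a signed measure $\sigma$. A signed measure vanishes on $W$ if and only if it is invariant. An invariant probability measure is \emph{ergodic} if it is extreme among such measures. Every invariant measure dominated by a multiple of an ergodic one is proportional to it.

Suppose that $X=X_1\times\dots\times X_n$, the action is diagonal, and $\mu=(\mu_1,\dots,\mu_n)$ is a tuple of invariant probability measures. Let $\Pi(\mu)$ be the set of plans with these marginals, and $\Pi_W(\mu)$ the subset of invariant plans. As in \cite{Zaev}, $C_L(\mu)$ consists of the continuous functions $c$ with $|c|\le\sum_k f_k(x_k)$ for some $f_k\in C(X_k)\cap L^1(\mu_k)$, and
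$$
\|c\|_L=\sup_{\pi\in\Pi(\mu)}\int|c|\,d\pi .
$$
By \cite[section 1]{Zaev}, $C_b(X)$ is dense in $C_L(\mu)$, and $\pi\mapsto\int c\,d\pi$ is continuous on the compact set $\Pi(\mu)$ for each $c\in C_L(\mu)$.

We treat two settings at once.
\begin{itemize}
\item[(C)] $X$ is compact and carries an invariant probability measure; $\DD=\PP(X)$ and $\EE=C(X)$.
\item[(L)] $X$ is a product as above and every $\mu_k$ is ergodic; $\DD=\Pi(\mu)$ and $\EE=C_L(\mu)$.
\end{itemize}
Put $\|c\|=\sup_{\pi\in\DD}\int|c|\,d\pi$. This is the uniform norm in (C) and $\|c\|_L$ in (L). Let $\overline W$ be the closure of $W$ in $\EE$. Let $K$ be the nonempty compact convex set of invariant measures in $\DD$, and $E$ the set of ergodic measures in $K$.

In both settings, if $\sigma$ is an invariant signed measure and $|\sigma|\le C\pi$ for some $\pi\in\DD$, then its Jordan decomposition has the form
\begin{equation}\label{jordan}
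\sigma^\pm=t^\pm\pi^\pm,\qquad t^\pm\ge0,\quad \pi^\pm\in K .
\end{equation}
Indeed, $\sigma^\pm$ are invariant, and in (L) their marginals are proportional to $\mu_k$ by ergodicity. In particular, $E$ is the set of extreme points of $K$.

\begin{definition}
A \emph{splitting} is a bounded linear projection $P:\EE\to\EE$ with kernel $\overline W$. For $\eps\ge0$, an \emph{$\eps$-reduction} is a linear map $c\mapsto\bar c$ of $\EE$ into itself such that, for all $c$,
$$
\int\bar c\,d\pi=\int c\,d\pi\quad(\pi\in K),\qquad
\min_{\pi\in\DD}\int\bar c\,d\pi\ \ge\ \min_{\pi\in K}\int c\,d\pi-\eps\|c\| .
$$
\end{definition}

The first condition implies $\min_\DD\int\bar c\,d\pi\le\min_K\int c\,d\pi$. So in (L) an $\eps$-reduction gives \eqref{formula} up to $\eps\|c\|_L$.

\begin{problem}
Which actions, and which groups, admit splittings and $\eps$-reductions?
\end{problem}

We use two classical results. The first is the minimax theorem in the form given in \cite[section 2]{Zaev}. If $C$ is a compact convex subset of a Hausdorff topological vector space, $Y$ is convex, and $h:C\times Y\to\mathbb R$ is convex and continuous in the first variable and concave in the second, then $\min_C\sup_Y h=\sup_Y\min_C h$.

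The second is the ergodic decomposition \cite{Var}. An invariant probability measure is the barycenter of a unique measure on the ergodic ones. Moreover, there are pairwise disjoint Borel sets $A_e$, indexed by the ergodic measures, such that
\begin{equation}\label{atoms}
e(A_e)=1,\qquad \sigma|_{A_e}=\sigma(A_e)\,e\quad\text{for every invariant signed }\sigma .
\end{equation}
This is usually stated for countable groups. It applies to any $G$, since $\PP(X)$ is second countable and hence some countable subgroup has the same invariant measures.

Let $A(K)$ be the Banach space of continuous affine functions on $K$. Define
$$
Q:\EE\to A(K),\qquad (Qc)(\pi)=\int c\,d\pi ,
$$
so that $\|Qc\|_\infty\le\|c\|$.

\begin{lemma}\label{dual}
The dual of $A(K)$ is isometrically the space $\operatorname{span}K$ with the total variation norm. The kernel of $Q$ is $\overline W$.
\end{lemma}

\begin{proof}
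Extend a functional on $A(K)$ to $C(K)$ and take the barycenters of its positive and negative parts. It then has the form $a\mapsto s\,a(\pi)-t\,a(\pi')$ with $s,t\ge0$. Since $a$ is affine, this number depends only on the measure $\sigma=s\pi-t\pi'$; we denote it by $\langle\sigma,a\rangle$. By \eqref{jordan} the norm of the functional is at most $t^++t^-=\|\sigma\|$. Testing on $Qf$ with $f\in C_b(X)$ gives the opposite inequality.

Clearly $Q$ vanishes on $\overline W$. For the converse, let
$$
S=\{\sigma_1-\sigma_2:\ \sigma_1,\sigma_2\ge0,\ \sigma_1+\sigma_2\in\DD\}.
$$
This set is convex and weakly compact, and $\|c\|=\sup_{\sigma\in S}\int c\,d\sigma$. By density of $C_b(X)$, integration of any $c\in\EE$ is continuous on $S$. The minimax theorem gives
$$
\inf_{\omega\in W}\|c-\omega\|=\max_{\sigma\in S}\inf_{\omega\in W}\int(c-\omega)\,d\sigma
=\max_{\sigma\in S,\ \sigma|_W=0}\int c\,d\sigma .
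$$
If $Qc=0$, the right side is zero by \eqref{jordan}.
\end{proof}

\section{Lifting of positive operators}

A linear operator between function spaces is called \emph{Markov} if it is positive and maps $1$ to $1$. In this section all norms are uniform norms.

\begin{theorem}\label{lifting}
Let $Z$ be a compact metrizable space and $T:C(Z)\to A(K)$ a Markov operator. For every $\delta\in(0,1)$ there is a Markov operator $U:C(Z)\to C_b(X)$ with $\|QU-T\|\le2\delta$.
\end{theorem}

We need two auxiliary statements. The first is Milutin's lemma; see \cite{Pel}. Put $\Delta=\{0,1\}^\N$.

\begin{theorem}\label{milutin}
For every nonempty compact metrizable $Z$ there are a continuous surjection $p:\Delta\to Z$ and a Markov operator $R:C(\Delta)\to C(Z)$ with $R(\varphi\circ p)=\varphi$ for all $\varphi\in C(Z)$.
\end{theorem}

The second is an instance of the familiar duality between lattice homomorphisms and operators that almost preserve order intervals.

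\begin{lemma}\label{interval}
Let $f\in C_b(X)$, $f\ge0$, and let $a\in A(K)$ satisfy $0\le a\le Qf$. Then $a$ is a uniform limit of functions $Qh$ with $h\in C_b(X)$, $0\le h\le f$.
\end{lemma}

\begin{proof}
Otherwise the Hahn-Banach theorem and Lemma \ref{dual} give $\sigma\in\operatorname{span}K$ with
$$
\langle\sigma,a\rangle>\sup_{0\le h\le f}\int h\,d\sigma=\int f\,d\sigma^+ .
$$
But by \eqref{jordan}, $\langle\sigma,a\rangle\le t^+a(\pi^+)\le t^+(Qf)(\pi^+)=\int f\,d\sigma^+$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lifting}]
It is enough to treat $Z=\Delta$. In general one applies this case to $TR$ and composes the resulting operator with $\varphi\mapsto\varphi\circ p$.

For a finite binary word $s$, let $[s]\subset\Delta$ be its cylinder and put $b_s=(1-\delta)T1_{[s]}$. Then $b_s\ge0$ and $b_s=b_{s0}+b_{s1}$. We construct nonnegative $f_s\in C_b(X)$ such that
$$
f_\varnothing=1,\qquad f_s=f_{s0}+f_{s1},\qquad Qf_s>b_s\ \text{ everywhere on }K .
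$$
The inequality holds for the empty word. Given $f_s$, compactness of $K$ provides $\eta>0$ with $Qf_s\ge b_s+4\eta$. By Lemma \ref{interval} there is $f_{s0}$ with $0\le f_{s0}\le f_s$ and $\|Qf_{s0}-(b_{s0}+2\eta)\|\le\eta$. Put $f_{s1}=f_s-f_{s0}$. Then $Qf_{s0}\ge b_{s0}+\eta$ and $Qf_{s1}\ge b_{s1}+\eta$, so the construction continues.

The rule $U1_{[s]}=f_s$ defines a Markov operator on locally constant functions, and by continuity on $C(\Delta)$. The operator $QU-(1-\delta)T$ is positive and maps $1$ to $\delta$, so its norm is $\delta$. Hence $\|QU-T\|\le2\delta$.
\end{proof}

\section{Splitting of the space of costs}

Let $B$ be the unit ball of $A(K)^*$ with the weak* topology. It is compact and metrizable, and it contains $K$. By compactness, the topology of $\lambda B$ is that of weak convergence of measures, for every $\lambda$.

\begin{definition}
Let $\lambda(K)\in[1,\infty]$ be the infimum of those $\lambda\ge1$ for which there is a continuous affine map $\rho:K\to\PP(\lambda B)$ such that $\rho(\pi)$ has barycenter $\pi$ for every $\pi\in K$.
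\end{definition}

This number depends only on $K$ up to affine homeomorphism.

\begin{theorem}\label{simplex}
In setting {\rm(C)} the infimum of the norms of splittings equals $\lambda(K)$. In particular, $\overline W$ is complemented in $C(X)$ if and only if $\lambda(K)<\infty$. In setting {\rm(L)} the infimum is at most $\lambda(K)$.
\end{theorem}

\begin{proof}
Let $\rho$ be as in the definition, and let $Z\subset\lambda B$ be a compact set carrying all the measures $\rho(\pi)$. Define
\begin{align*}
T&:C(Z)\to A(K),&(T\varphi)(\pi)&=\int\varphi\,d\rho(\pi),\\
J&:A(K)\to C(Z),&(Ja)(\sigma)&=\langle\sigma,a\rangle .
\end{align*}
Then $T$ is Markov, $\|J\|\le\lambda$, and $TJ$ is the identity. Take $U$ from Theorem \ref{lifting} with $2\delta\lambda<1$. The operator $QUJ$ is within $2\delta\lambda$ of the identity of $A(K)$, so we can put
\begin{equation}\label{section}
L=UJ(QUJ)^{-1}:A(K)\to C_b(X),\qquad \|L\|\le\frac{\lambda}{1-2\delta\lambda}.
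\end{equation}
Since $QL$ is the identity, $P=LQ$ is a projection with the same kernel as $Q$. By Lemma \ref{dual} it is a splitting, and its norm is at most $\|L\|$. Letting $\delta\to0$ proves the upper bound in both settings.

Now let $P$ be a splitting of norm $\lambda$ in setting (C). The measures $r_x=P^*\delta_x$ vanish on $W$, so they are invariant, and $x\mapsto r_x$ is a continuous map into $\lambda B$. Since $Pc-c\in\overline W$ for all $c$,
\begin{equation}\label{bary}
\int r_x\,d\pi(x)=\pi\qquad(\pi\in K).
\end{equation}
Thus $\rho(\pi)=r_\#\pi$ shows that $\lambda(K)\le\lambda$.
\end{proof}

\begin{proposition}\label{bauer}
If $E$ is closed, then $\lambda(K)=1$.
\end{proposition}

\begin{proof}
The barycenter map $\PP(E)\to K$ is continuous and affine. It is onto by the Krein-Milman theorem, and injective by uniqueness of the ergodic decomposition. As $\PP(E)$ is compact, the inverse map is continuous. Take it as $\rho$.
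\end{proof}

\begin{proposition}\label{poulsen}
In setting {\rm(C)}, suppose that $K$ has more than one point and $E$ is dense in $K$. Then $\overline W$ is not complemented in $C(X)$.
\end{proposition}

\begin{proof}
Suppose that $P$ is a splitting of norm $\lambda$, and let $r_x$ be as above. By a monotone class argument, \eqref{bary} can be evaluated on Borel sets. The function $x\mapsto\|r_x\|$ is bounded and lower semicontinuous. Hence so is
$$
u(\pi)=\int\|r_x\|\,d\pi(x),\qquad \pi\in K .
$$
Put $\Lambda=\sup_E u\le\lambda$. We will show that $\Lambda\ge\Lambda+\frac12$.

The set $\{u>\Lambda-\frac14\}$ is open and nonempty, and $K$ has no isolated points. So this set contains distinct ergodic measures $e_1,\dots,e_N$, with $N$ as large as we like. For $e,e'\in E$ put
$$
q(e,e')=\int|r_x(A_{e'})|\,de(x).
$$
The sets $A_{e_l}$ are disjoint, so $\sum_l q(e_i,e_l)\le\lambda$ for each $i$. Averaging over pairs with $N$ large, we find distinct $e,e'\in E$ such that
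\begin{equation}\label{pair}
u(e),\,u(e')>\Lambda-\tfrac14,\qquad q(e,e')+q(e',e)<\tfrac14 .
\end{equation}

Let $\theta=\frac12(e+e')$, and choose $\theta_j\in E$ converging to $\theta$. Put $a_j(x)=r_x(A_{\theta_j})\in[-\lambda,\lambda]$. By \eqref{bary} and \eqref{atoms},
$$
\int a_j\,d\theta_j=1,\qquad \|r_x\|=|a_j(x)|+\|r_x-a_j(x)\theta_j\| .
$$
Along a subsequence, the law of $(x,a_j(x))$ under $\theta_j$ converges to a measure $\gamma$ on $X\times[-\lambda,\lambda]$. Its first marginal is $\theta$, and $\int a\,d\gamma(x,a)=1$. The function $(x,a,\pi)\mapsto|a|+\|r_x-a\pi\|$ is nonnegative and lower semicontinuous. Therefore
\begin{equation}\label{limit}
\Lambda\ge\liminf_j u(\theta_j)\ge\int\bigl(|a|+\|r_x-a\theta\|\bigr)\,d\gamma(x,a).
\end{equation}

Write $v=r_x(A_e)$ and $v'=r_x(A_{e'})$. By \eqref{atoms},
$$
\|r_x-a\theta\|-\|r_x\|=\bigl(|v-\tfrac a2|-|v|\bigr)+\bigl(|v'-\tfrac a2|-|v'|\bigr).
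$$
The first bracket is at least $-|a|/2$, and the second is at least $|a|/2-2|v'|$. So the sum is at least $-2|v'|$, and by symmetry it is also at least $-2|v|$. Use the first bound for $x\in A_e$ and the second for $x\in A_{e'}$. Then \eqref{limit} and \eqref{pair} give
$$
\Lambda\ge1+u(\theta)-q(e,e')-q(e',e)>\Lambda+\tfrac12 ,
$$
a contradiction.
\end{proof}

\begin{example}
A splitting can exist even if $E$ is not closed. Let $X\subset\{0,1\}^\Z$ be the subshift generated by the periodic sequences $(0^j1^j)^\infty$, $j\ge1$. Its ergodic measures are the corresponding periodic measures $e_j$ and the masses $e',e''$ at the two constant sequences. We have $e_j\to\theta=\frac12(e'+e'')$. With $v=\frac12(e'-e'')$, put
$$
\rho(e')=\delta_{e'},\qquad\rho(e'')=\delta_{e''},\qquad\rho(e_j)=\tfrac12(\delta_{e_j+v}+\delta_{e_j-v}),
$$
and extend $\rho$ to $K$ by ergodic decomposition. Then $\rho(e_j)\to\rho(\theta)$, so $\rho$ is continuous on $\overline E$. It is therefore continuous on $K$, because the barycenter map $\PP(\overline E)\to K$ is a quotient map. Hence $\lambda(K)\le2$.
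\end{example}

\section{Reduction to the classical problem}

\begin{theorem}\label{reduction}
In either setting the following are equivalent:
\begin{enumerate}
\item[(a)] $E$ is closed;
\item[(b)] for every $\eps>0$ there is an $\eps$-reduction;
\item[(c)] for every $\eps>0$ there is a splitting of norm at most $1+\eps$, with values in $C_b(X)$, which is an $\eps$-reduction.
\end{enumerate}
Moreover, suppose that measures from $E$ converge to $t\theta'+(1-t)\theta''$, where $0<t<1$ and $\theta',\theta''\in K$ are mutually singular. Then every $\eps$-reduction satisfies
\begin{equation}\label{gap}
\eps\ge\frac{t(1-t)}{1+3t(1-t)} .
\end{equation}
\end{theorem}

We first note that a reduction assigns to each plan an invariant one.

\begin{lemma}\label{nearest}
Let $c\mapsto\bar c$ be an $\eps$-reduction. For each $\pi\in\DD$ there is $\kappa\in K$ such that
$$
\Bigl|\int\bar c\,d\pi-\int c\,d\kappa\Bigr|\le\eps\|c\|_\infty\qquad\text{for all }c\in C_b(X).
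$$
\end{lemma}

\begin{proof}
Put $h(\kappa,c)=\int c\,d\kappa-\int\bar c\,d\pi-\eps\|c\|_\infty$. By assumption $\min_K h(\cdot,c)\le0$ for each $c\in C_b(X)$. The minimax theorem gives one $\kappa$ with $h(\kappa,c)\le0$ for all $c$. Apply this to $c$ and to $-c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reduction}]
Assume (a). Use the construction \eqref{section} with $\lambda=1$, $Z=E$ and $\rho$ from Proposition \ref{bauer}. Choose $\delta$ so that $\|L\|\le1+\eps$. Since $J1=1$ on $E$, we have $L1=1$. Put $\bar c=LQc$; then $Q\bar c=Qc$. If $[\alpha,\beta]$ is the range of $Qc$, then everywhere on $X$
$$
\bar c=\tfrac{\alpha+\beta}2+L\bigl(Qc-\tfrac{\alpha+\beta}2\bigr)\ge\alpha-\eps\,\tfrac{\beta-\alpha}2\ge\alpha-\eps\|c\| .
$$
This proves (c), and (c) trivially implies (b).

A non-ergodic $\theta\in K$ has an almost invariant set of measure $t\in(0,1)$. By \eqref{jordan}, $\theta=t\theta'+(1-t)\theta''$ with mutually singular $\theta',\theta''\in K$. So \eqref{gap} will show that (b) implies (a).

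Let $e_j\in E$ converge to such a $\theta$. By Lemma A(1) of the Appendix,
$$
e_j=t\theta_j'+(1-t)\theta_j''
$$
with probability measures $\theta_j'\to\theta'$ and $\theta_j''\to\theta''$. In setting (L), Lemma A(2) gives $\tau_j'\to\theta'$ with the same marginals as $\theta_j''$, and $\tau_j''\to\theta''$ with the same marginals as $\theta_j'$. In setting (C) simply put $\tau_j'=\theta'$ and $\tau_j''=\theta''$. The measures
\begin{gather*}
\pi_j'=t\theta_j'+(1-t)\tau_j',\qquad \pi_j''=t\tau_j''+(1-t)\theta_j'',\\
\pi_j'''=t\tau_j''+(1-t)\tau_j'
\end{gather*}
belong to $\DD$ and satisfy
$$
\pi_j'\to\theta',\qquad\pi_j''\to\theta'',\qquad\pi_j'+\pi_j''=e_j+\pi_j''' .
$$

Let $\kappa_j',\kappa_j'',\kappa_j'''$ correspond to them by Lemma \ref{nearest}. Since $\int\bar c\,de_j=\int c\,de_j$, we obtain $\|\kappa_j'+\kappa_j''-e_j-\kappa_j'''\|\le3\eps$. Put $w_j'=\kappa_j'(A_{e_j})$ and $w_j''=\kappa_j''(A_{e_j})$. Evaluation on $A_{e_j}$ and \eqref{atoms} give
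$$
w_j'+w_j''\ge1-3\eps,\qquad \kappa_j'\ge w_j'e_j,\qquad\kappa_j''\ge w_j''e_j .
$$

Fix $\eta\in(0,1)$. Choose a continuous $h:X\to[0,1]$ with $\int h\,d\theta'<\eta$ and $\int(1-h)\,d\theta''<\eta$. Then
$$
w_j'\int h\,de_j\le\int h\,d\kappa_j'\le\int\bar h\,d\pi_j'+\eps\longrightarrow\int h\,d\theta'+\eps<\eta+\eps ,
$$
while $\int h\,de_j\to\int h\,d\theta\ge(1-t)(1-\eta)$. Letting $\eta\to0$, we get $\limsup w_j'\le\eps/(1-t)$. The same argument for $1-h$ gives $\limsup w_j''\le\eps/t$. Thus $1-3\eps\le\eps/(t(1-t))$, which is \eqref{gap}.
\end{proof}

\section{Kazhdan groups}

A countable group $G$ has \emph{property} (T) if there are a finite set $S\subset G$ and a constant $C$ such that
$$
\|\xi\|^2\le C\sum_{s\in S}\|s\xi-\xi\|^2
$$
for every vector $\xi$ of every unitary representation without nonzero invariant vectors. Let $\Omega=(\Z/2\Z)^G$ with the shift action $(gx)(h)=x(g^{-1}h)$, and let $m$ be its Haar measure. If $G$ is infinite, $m$ is mixing. We use the following result of Glasner and Weiss \cite{GW}.

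\begin{theorem}\label{GWthm}
If a countable group $G$ does not have property {\rm(T)}, then the ergodic measures are dense in the set of invariant probability measures on $\Omega$.
\end{theorem}

Our main result is the following.

\begin{theorem}\label{main}
For a countable group $G$ the following are equivalent:
\begin{enumerate}
\item[(i)] $G$ has property {\rm(T)};
\item[(ii)] for every action on a compact metrizable space $X$, the uniform closure of $W$ is complemented in $C(X)$;
\item[(iii)] for all actions on Polish spaces $X_1,\dots,X_n$ and all ergodic marginals, $C_L(\mu)$ has a splitting;
\item[(iv)] for all such actions and marginals and every $\eps>0$, $C_L(\mu)$ has an $\eps$-reduction.
\end{enumerate}
If they hold, the splittings can be chosen of norm at most $1+\eps$. If they fail, then {\rm(ii)} fails for $X=\Omega$, and {\rm(iii)} and {\rm(iv)} fail for $\mu=(m,m)$ on $\Omega\times\Omega$, the latter for every $\eps<1/7$.
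\end{theorem}

\begin{proof}
Assume (i). As in \cite{GW}, the ergodic measures form a closed set. Indeed, each of them satisfies
$$
\int\Bigl(f-\int f\,de\Bigr)^2de\le C\sum_{s\in S}\int(f\circ s-f)^2\,de\qquad(f\in C_b(X)).
$$
This inequality passes to a weak limit $\theta$ and then extends to all $f\in L^2(\theta)$, which forces $\theta$ to be ergodic. Now Theorem \ref{reduction} gives (ii), (iii) and (iv), with the stated bound on the norm. If a compact $X$ has no invariant probability measure, then $\overline W=C(X)$ by the Hahn-Banach theorem and the zero projection works.

Assume that (i) fails; then $G$ is infinite. By Theorem \ref{GWthm} and Proposition \ref{poulsen}, $C(\Omega)$ has no splitting, so (ii) fails.

For $\mu=(m,m)$ define $D:C(\Omega)\to C_L(\mu)$ and $I:C_L(\mu)\to C(\Omega)$ by
$$
(Df)(x,y)=f(x+y),\qquad (Ic)(z)=\int c(x,x+z)\,dm(x).
$$
The law of $(x,x+z)$ under $m$ is a plan for each $z$, so both operators are contractions. Both commute with the action, and $ID$ is the identity. Hence each maps the space $\overline W$ of its domain into that of its target.

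If $P$ were a splitting of $C_L(\mu)$, the bounded operator $P'=IPD$ would vanish on $\overline W\subset C(\Omega)$ and would satisfy
$$
P'f-f=I(PDf-Df)\in\overline W\qquad(f\in C(\Omega)).
$$
These two properties make $P'$ a splitting of $C(\Omega)$, which is impossible. So (iii) fails.

Finally, for an invariant $\nu\in\PP(\Omega)$ let $\pi_\nu\in\Pi_W(\mu)$ be the image of $m\otimes\nu$ under $(x,z)\mapsto(x,x+z)$. If $\nu$ is ergodic, so is $\pi_\nu$, because $m$ is mixing. Let $\nu',\nu''$ be the masses at the two constant points of $\Omega$. By Theorem \ref{GWthm} there are ergodic $\nu_j\to\frac12(\nu'+\nu'')$. Then $\pi_{\nu_j}\to\frac12(\pi_{\nu'}+\pi_{\nu''})$, and $\pi_{\nu'},\pi_{\nu''}$ are mutually singular. Inequality \eqref{gap} with $t=\frac12$ gives $\eps\ge\frac17$.
\end{proof}

\begin{remark}
For infinite $G$ the new cost in (iv) must depend on the marginals, even if linearity is given up. Take $X_1=X_2=\Omega^2$, and let $c$ be the indicator of disagreement at the identity of $G$. Let $\nu=m\otimes m$, and let $\nu_s$ be the law of $(x,x(\cdot\,s))$ under $m$. These measures are ergodic, and $\nu_s\to\nu$ as $s\to\infty$.

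For $s\ne1$ the relation $y(1)=x(s)$ has probability $1$ under $\nu_s$ and probability $\frac12$ under $\nu$. So every invariant plan between them costs at least $\frac14$, whereas the invariant value for $(\nu,\nu)$ is zero. The classical value of a continuous cost is continuous in the marginals. It therefore cannot approximate all these values with a uniform error below $\frac18$.
\end{remark}

\section{Exact reduction and invariant costs}

In this section $G$ is arbitrary and the marginals are only assumed to be invariant. Put $\pi_0=\mu_1\otimes\dots\otimes\mu_n$. The definition of a reduction and Lemma \ref{nearest} do not use ergodicity, so they remain valid for $\DD=\Pi(\mu)$ and $K=\Pi_W(\mu)$.

\begin{theorem}\label{exact}
If $C_L(\mu)$ has a $0$-reduction, then every invariant plan is a weak limit of invariant plans with bounded densities with respect to $\pi_0$. In particular, if $\pi_0$ is ergodic, it is the only invariant plan.
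\end{theorem}

\begin{proof}
By Lemma \ref{nearest}, the identity $\int c\,d(R\pi)=\int\bar c\,d\pi$, $c\in C_b(X)$, defines a map $R:\Pi(\mu)\to\Pi_W(\mu)$. It is continuous and affine, and it fixes every invariant plan.

If $\pi\le N\pi_0$ with $N>1$, then $\pi_0=\frac1N\pi+(1-\frac1N)\pi'$ for some plan $\pi'$. Applying $R$ gives $R\pi\le N\pi_0$. By Lemma A(3) such plans $\pi$ are dense in $\Pi(\mu)$, so their images are dense in $\Pi_W(\mu)$.
\end{proof}

\begin{corollary}
A countable group admits $0$-reductions for all ergodic marginals if and only if it is finite.
\end{corollary}

\begin{proof}
For a finite group, average the cost. For an infinite group take $\mu=(m,m)$. The product plan is ergodic, and the diagonal plan is a second invariant plan.
\end{proof}

Thus for an infinite Kazhdan group and these marginals the error in Theorem \ref{main} can be any positive number, but not zero. The last of Zaev's three conclusions needs no assumption on the group.

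\begin{proposition}
If $c\in C_L(\mu)$ is invariant, then
$$
\min_{\pi\in\Pi_W(\mu)}\int c\,d\pi=\min_{\pi\in\Pi(\mu)}\int c\,d\pi .
$$
\end{proposition}

\begin{proof}
We use the least-norm argument of Alaoglu and Birkhoff \cite{AB}. Let $\pi=f\pi_0$ be a plan with $f\le N$. The closed convex hull of $\{f\circ g:g\in G\}$ in $L^2(\pi_0)$ consists of densities of plans, all bounded by $N$. Since $c$ is invariant and belongs to $L^1(\pi_0)$, all these plans have the same cost as $\pi$. The element of least norm in this hull is unique, and hence invariant.

So the left side is at most $\int c\,d\pi$ for every plan $\pi$ with bounded density. Lemma A(3) and continuity of the cost functional complete the proof.
\end{proof}

\section*{Appendix}

We prove the three standard approximation facts used above.

\begin{lemmaA}
\begin{enumerate}
\item[(1)] If $\theta_j\to t\theta'+(1-t)\theta''$ in $\PP(X)$, where $0<t<1$ and $\theta',\theta''\in\PP(X)$, then $\theta_j=t\theta_j'+(1-t)\theta_j''$ with probability measures $\theta_j'\to\theta'$ and $\theta_j''\to\theta''$.
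\item[(2)] If $\mu_k^j\to\mu_k$ for each $k$, then every $\pi\in\Pi(\mu)$ is a limit of plans $\pi_j\in\Pi(\mu^j)$.
\item[(3)] The plans with bounded density with respect to $\pi_0=\bigotimes_k\mu_k$ are dense in $\Pi(\mu)$.
\end{enumerate}
\end{lemmaA}

\begin{proof}
Fix bounded compatible metrics. If $\nu_j\to\nu$ on a Polish space, the Skorokhod representation theorem gives Markov kernels $p_j$ which carry $\nu$ to $\nu_j$ and satisfy
$$
\iint d(x,y)\,p_j(x,dy)\,d\nu(x)\to0 .
$$
For (1), take such kernels for the sequence $\theta_j$ and apply them to $\theta'$ and to $\theta''$. For (2), take such kernels in each coordinate and apply their product to $\pi$.

For (3), partition each $X_k$ into finitely many Borel cells. One cell has measure less than $\delta$, and the others have diameter less than $\delta$. Given a plan $\pi$, put
$$
\pi^\delta=\sum_A\frac{\pi(A)}{\pi_0(A)}\,\pi_0|_A ,
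$$
where $A$ runs over the products of cells with $\pi_0(A)>0$; the remaining products are $\pi$-null. Then $\pi^\delta$ is a plan with bounded density. It gives each product of cells the same mass as $\pi$, so $\pi^\delta\to\pi$ as $\delta\to0$.
\end{proof}

\end{document}
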